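# A Short Convergence Proof for a Trust Region Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Byrd, Gilbert and Nocedal proved a global convergence theorem for their trust region method applied to a barrier problem with a fixed barrier parameter. The theorem assumes smooth problem functions, Lipschitz conditions, and boundedness conditions along the iterates, but no constraint qualification. A short, self-contained proof of the complete theorem is given. Two devices replace the longest parts of the original argument. A shifted normalization of the merit function decreases whether or not the penalty parameter changes, and it bounds the slacks. One inequality for the cube of a stationarity measure then leads to both the feasibility limit and the optimality limit.

**Key-words:** Barrier problem, global convergence, interior point method, merit function, trust region method.

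## 1 Introduction

A local method for nonconvex constrained optimization cannot reach a Karush-Kuhn-Tucker point from every starting point. It may fail to become feasible, or it may approach points where the constraints are degenerate. Byrd, Gilbert and Nocedal [3] combined sequential quadratic programming, trust regions and barrier functions in a method for which, under Lipschitz and boundedness assumptions, these are the only obstacles to solving a barrier problem.

Their analysis concerns the program

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0,$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are smooth. Throughout this paper, smooth means continuously differentiable. For a fixed $\mu>0$, the method is applied to the barrier problem

$$\min\ f(x)-\mu\sum_{i=1}^m\ln s^{(i)}\quad\text{subject to}\quad g(x)+s=0, \tag{1.1}$$

in the variables $z=(x,s)$, $s>0$. Steps are judged by the merit function

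$$\phi(z;\nu)=f(x)-\mu\sum_{i=1}^m\ln s^{(i)}+\nu\|g(x)+s\|,$$

whose penalty parameter $\nu$ may grow without bound.

The goal of this paper is a simpler proof of the main result of [3], Theorem 4.3, with the same hypotheses and all of its conclusions. No result of [3] is used. The simplification has three sources.

First, the normalized merit function $\phi/\nu$ used in [3] need not decrease when $\nu$ changes. A separate argument with running maxima is needed there to bound the slacks, and only then can monotonicity be restored. We divide by $\nu-a$ instead, for a fixed $a>0$. After a constant is subtracted from $\phi$, the quotient decreases from the first iteration on and dominates $\|g+s\|$ (Lemma 4.4).

Second, the limits for feasibility and for optimality are obtained in [3] by two long arguments. Each surrounds an iterate by a ball, shows that the sequence leaves the ball, and distinguishes cases according to the radii used on the way out. We observe instead that the downward jumps of the cube of a stationarity measure are summable, so the measure has a limit. A positive limit would force short steps to be rejected, which is impossible. This one argument (Lemma 4.5) serves for both measures.

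Third, this argument needs only crude Cauchy estimates. Each follows from evaluating a model at a single point.

### 1.1 Relation to earlier work

The composite step goes back to Byrd and Omojokun [9], and Cauchy estimates to Powell [11]. A revised version of [3] appeared as [4]; the algorithm and the numbering referred to here are those of [3]. We retain several ideas from [3]: normalizing the merit function, comparing logarithmic with linear growth in the slacks, using the barrier term to detect an unbounded penalty parameter, and bounding the vertical step by its predicted reduction.

Curtis, Schenk and Wächter [6] analyze a related line search method. Among recent papers, Fang, Na, Demmel and Lavaei [7] use a rescaled merit function that is monotone in the penalty parameter, and Pei et al. [10] use the step decomposition of [3]. Both treat different algorithms and make full rank assumptions. We have not seen the shifted denominator elsewhere, and we know of no shorter treatment of the theorem proved here.

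Trust region analyses usually establish a lower limit first and the full limit afterwards [5, 12]. Summability of the radii is used for the second step by Bandeira, Scheinberg and Vicente [2]. The elementary fact about sequences behind Lemma 4.5 is close to one of Alber, Iusem and Solodov [1]. Passing to the cube is a discrete form of a device known from work on Barbălat's lemma; see Tao [13], and Farkas and Wegner [8] for variants.

**Notation.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_T$ is an arbitrary fixed norm. The columns of $A(x)$ are the gradients of the components of $g$. We put $S=\operatorname{diag}(s)$, $e=(1,\dots,1)^\top$ and $u^+=\max(u,0)$. Maxima and minima of vectors are componentwise, and a subscript $k$ denotes evaluation at the $k$-th iterate. The relation $u\lesssim w$ means $u\le Cw$ for a positive constant $C$ that may depend on the run, but not on the iteration or on the trial step under consideration.

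## 2 The Algorithm for the Barrier Problem

We state the method of [3] in scaled variables. A step $d=(d_x,d_s)$ leads from $z_k$ to $(x_k+d_x,\ s_k+S_kd_s)$, so our $d_s$ is the vector $S_k^{-1}d_s$ of [3]. Define

$$c_k=g_k+s_k,\qquad J_k=\begin{pmatrix}A_k^\top& S_k\end{pmatrix},\qquad q_k=\nabla f_k+\mu A_kS_k^{-1}e .$$

The iterate is stationary for (1.1) when $c_k=0$ and $q_k=0$. The constraints are modeled by $c_k+J_kd$, and the change in the objective by

$$Q_k(d)=\nabla f_k^\top d_x-\mu e^\top d_s+\tfrac12d_x^\top B_kd_x+\tfrac\mu2\|d_s\|^2,$$

where $B_k$ is symmetric. Multiplier estimates affect the method only through $B_k$, so we omit them.

Fix $\beta>0$ and $\xi\in(0,1)$. For a radius $\Delta>0$, the step is $d=v+h$, with a vertical part $v\in V$ and a horizontal part $h\in H$, where

$$
\begin{aligned}
V&=\{v:\ \|(v_x,\max(\beta,\xi\Delta)v_s)\|_T\le\xi\Delta\},\\
H&=\{h:\ J_kh=0,\ \|(h_x,\max(\beta,\Delta)h_s)\|_T\le\hat\Delta\},
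\end{aligned}
$$

and $(1-\xi)\Delta\le\hat\Delta\le\Delta$. We also allow the alternative in [3] in which the norm bound on the computed $h$ is replaced by $\|(d_x,\max(\beta,\Delta)d_s)\|_T\le\Delta$.

We always write

$$t=\min(1,\Delta).$$

The weights on the slack components lie between $\beta$ and $\max(1,\beta)\max(1,\Delta)$, and $t\max(1,\Delta)=\Delta$. Equivalence of norms therefore gives

$$\|v\|+\|d\|\lesssim\Delta, \tag{2.1}$$

and a constant $\gamma_0\in(0,1]$ such that

$$\|u\|\le\gamma_0t\quad\Longrightarrow\quad u\in V,\ \text{ and } u\in H \text{ if } J_ku=0. \tag{2.2}$$

Nothing else about the shape of the trust regions will be needed. A *trial* is the computation and testing of one step, for one iterate and one radius.

### 2.1 The vertical step

Let $\operatorname{vpred}(u)=\|c_k\|-\|c_k+J_ku\|$. The step $v$ must meet two requirements, the second with a fixed $\gamma_1>0$.

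**Range Space Condition.** *If some maximizer of* vpred *over $V$ lies in the range of $J_k^\top$, then so does $v$.*

**Vertical Cauchy Decrease Condition.** *For all $\alpha\ge0$ with $-\alpha J_k^\top c_k\in V$, we have $\operatorname{vpred}(v)\ge\gamma_1\operatorname{vpred}(-\alpha J_k^\top c_k)$.*

We abbreviate $\operatorname{vpred}(v)$ to vpred. Taking $\alpha=0$ shows that it is nonnegative.

**Lemma 2.1.** *On any family of trials in which $J_k$ is bounded and $c_k\neq0$,*

$$\operatorname{vpred}\gtrsim\frac{\|J_k^\top c_k\|^2}{\|c_k\|^2}\,\min(\|c_k\|,t).$$

**Proof.** Drop the index $k$, let $M\ge1$ bound $\|J\|$, and take $\alpha=\gamma_0M^{-2}\min(1,t/\|c\|)$. Then $u=-\alpha J^\top c$ lies in $V$ by (2.2), and $\alpha\|J\|^2\le1$. Hence

$$2\|c\|\operatorname{vpred}(u)\ge\|c\|^2-\|c+Ju\|^2=2\alpha\|J^\top c\|^2-\alpha^2\|JJ^\top c\|^2\ge\alpha\|J^\top c\|^2 .$$

The Cauchy condition gives the result. □

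### 2.2 The horizontal step

Let $\operatorname{hpred}(u)=Q_k(v)-Q_k(v+u)$. The method uses an $(n+m)\times n$ matrix $Z$, with blocks $Z_x$ and $Z_s$ satisfying $A_k^\top Z_x+Z_s=0$. The singular values of $Z$ are required to lie in a fixed compact subset of $(0,\infty)$. Put

$$Y=\begin{pmatrix}Z_x\\ S_k^{-1}Z_s\end{pmatrix},\qquad p=-Y^\top\nabla Q_k(v),$$

so that $J_kY=0$. The step $h$ must meet the following requirement, with a fixed $\gamma_2>0$.

**Horizontal Cauchy Decrease Condition.** *For all $\alpha\ge0$ with $\alpha Yp\in H$, we have $\operatorname{hpred}(h)\ge\gamma_2\operatorname{hpred}(\alpha Yp)$.*

We abbreviate $\operatorname{hpred}(h)$ to hpred. It is nonnegative, and $Q_k(d)=Q_k(v)-\operatorname{hpred}$.

**Lemma 2.2.** *On any family of trials in which $\nabla f_k$, $A_k$, $B_k$, $S_k^{-1}$ and $v$ are bounded,*

$$t\|q_k\|^2\lesssim\operatorname{hpred}+\|v\|^2 .$$

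**Proof.** The quantities $Y$, $p$ and $\nabla^2Q_k$ are bounded. If $\alpha$ is a sufficiently small constant times $t$, then $\alpha Yp\in H$ by (2.2), and

$$\operatorname{hpred}(\alpha Yp)=\alpha\|p\|^2-\tfrac12\alpha^2(Yp)^\top\nabla^2Q_k\,(Yp)\ge\tfrac12\alpha\|p\|^2 .$$

Thus $t\|p\|^2\lesssim\operatorname{hpred}$.

The relation $Z_s=-A_k^\top Z_x$ gives $Y^\top\nabla Q_k(0)=Z_x^\top q_k$. It also gives $\|y\|\lesssim\|Zy\|\lesssim\|Z_xy\|$ for all $y$, so the square matrix $Z_x$ has a bounded inverse. Therefore $\|q_k\|\lesssim\|Y^\top\nabla Q_k(0)\|\lesssim\|p\|+\|v\|$. Square this and multiply by $t\le1$. □

### 2.3 Statement of the algorithm

For a penalty parameter $\nu$, the predicted reduction of the merit function is

$$\operatorname{pred}=\nu\operatorname{vpred}-Q_k(d).$$

**Algorithm I.** Choose $z_0$ with $s_0>0$, numbers $\Delta>0$ and $\nu_{-1}>0$, and constants $\eta,\rho,\tau,\omega\in(0,1)$. Set $k=0$.

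1. Compute a vertical step $v$ as in §2.1.
2. Compute a horizontal step $h$ as in §2.2, and put $d=v+h$.
3. Take $\nu=\nu_{k-1}$ if this value satisfies
$$\operatorname{pred}\ge\rho\nu\operatorname{vpred},\qquad\text{that is,}\qquad(1-\rho)\nu\operatorname{vpred}\ge Q_k(d). \tag{2.3}$$
Otherwise take any $\nu\ge1.5\,\nu_{k-1}$ satisfying (2.3).
4. Accept the trial if $d_s\ge-\tau e$ and
$$\phi(x_k+d_x,\ s_k+S_kd_s;\ \nu)\le\phi(z_k;\nu)-\eta\operatorname{pred}.$$
Otherwise reject it, replace $\Delta$ by $\omega\Delta$, and return to 1.
5. Denote the accepted values by $\Delta_k,t_k,\nu_k,\operatorname{pred}_k$. Set
$$x_{k+1}=x_k+d_x,\qquad s_{k+1}=\max(s_k+S_kd_s,\,-g_{k+1}).$$
Choose $B_{k+1}$ and a radius $\Delta\ge\Delta_k$, increase $k$, and return to 1.

Step 3 includes the rule of [3], and it can always be carried out. If $c_k\ne0$, then $J_k^\top c_k\neq0$ because $S_k$ is nonsingular, so $\operatorname{vpred}>0$ by Lemma 2.1. If $c_k=0$, then $v$ lies in the range of $J_k^\top$ and $\|J_kv\|=-\operatorname{vpred}\le0$. In that case $v=0$ and $Q_k(d)\le0$, so $\nu_{k-1}$ is kept.

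When the maximum in Step 5 raises a slack, it lowers the barrier term and sets the corresponding residual to zero. Hence

$$\phi(z_{k+1};\nu_k)\le\phi(z_k;\nu_k)-\eta\operatorname{pred}_k,\qquad \operatorname{pred}_k\ge0,\qquad c_{k+1}\ge0. \tag{2.4}$$

## 3 Well-posedness of the Iteration

Only one fact about the accuracy of the models is needed.

**Lemma 3.1.** *Consider an infinite sequence of trials along which $B_k$ is bounded, $x_k$ converges, $\Delta\to0$ and $\operatorname{pred}\gtrsim\nu\Delta$. All but finitely many of these trials are accepted.*

**Proof.** By (2.1), $\|d\|\lesssim\Delta\to0$, so eventually $d_s\ge-\tau e$. Continuity of $\nabla f$ and $A$ at the limit of $x_k$ gives

$$f(x_k+d_x)=f_k+\nabla f_k^\top d_x+o(\Delta),\qquad g(x_k+d_x)=g_k+A_k^\top d_x+o(\Delta). \tag{3.1}$$

The barrier term changes by $-\mu\sum_i\ln(1+d_s^{(i)})=-\mu e^\top d_s+O(\Delta^2)$, whatever the size of $s_k$. The quadratic terms of $Q_k(d)$ are $O(\Delta^2)$. Since $J_kd=J_kv$, it follows that

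$$\phi(x_k+d_x,\ s_k+S_kd_s;\ \nu)-\phi(z_k;\nu)=-\operatorname{pred}+(1+\nu)\,o(\Delta).$$

The last term is $o(\operatorname{pred})$ because $\nu\ge\nu_{-1}>0$. As $\eta<1$, the test in Step 4 is eventually passed. □

In particular, the method cannot stall at a nonstationary iterate. Suppose that $k$ is fixed and $\Delta\to0$. Then $\operatorname{pred}\gtrsim\nu\Delta$ follows from Lemma 2.1 and (2.3) if $c_k\ne0$. It follows from Lemma 2.2, with $v=0$ and $\nu=\nu_{k-1}$, if $c_k=0$ and $q_k\ne0$. So some trial is accepted. From now on we consider, as in [3], a run with infinitely many iterates.

## 4 Global Analysis

The hypotheses and terminology are those of [3].

**Assumptions 4.1.** (a) The maps $\nabla f$, $g$ and $A$ are Lipschitz continuous on an open convex set $X$ that contains every $x_k$. (b) The values $f_k$ are bounded below, and $\nabla f_k$, $g_k$, $A_k$ and $B_k$ are bounded.

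**Definitions 4.2.** The run is *asymptotically feasible* if $g_k^+\to0$. A limit point $(\bar g,\bar A)$ of $\{(g_k,A_k)\}$ satisfies the *linear independence constraint qualification* (LICQ) if the columns of $\bar A$ indexed by $\{i:\bar g^{(i)}=0\}$ are linearly independent.

**Theorem 4.3** (Byrd, Gilbert and Nocedal). *Let Algorithm I, applied to (1.1), generate an infinite sequence for which Assumptions 4.1 hold. Then*

1. *$\{s_k\}$ is bounded;*
2. *$A_k(g_k+s_k)\to0$ and $S_k(g_k+s_k)\to0$.*

*Moreover, exactly one of the following cases occurs.*

*(i) The run is not asymptotically feasible. Then $A_kg_k^+\to0$ and $\nu_k\to\infty$.*

*(ii) The run is asymptotically feasible, and LICQ fails at some limit point of $\{(g_k,A_k)\}$. Then $\nu_k\to\infty$.*

*(iii) The run is asymptotically feasible, and LICQ holds at every limit point of $\{(g_k,A_k)\}$. Then all components of $s_k$ are bounded away from zero, $\nu_k$ is constant and $g_k<0$ for large $k$, and $\nabla f_k+A_k\lambda_k\to0$ with $\lambda_k=\mu S_k^{-1}e$.*

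The hypotheses of the theorem are in force for the rest of this section. We begin with the shifted merit function.

**Lemma 4.4.** *The sequences $\{c_k\}$ and $\{s_k\}$ are bounded, and $\sum_k\operatorname{pred}_k/\nu_k<\infty$. If $\{\nu_k\}$ is bounded, then all components of $s_k$ are bounded away from zero.*

**Proof.** Let $a=\nu_{-1}/2$. We have

$$\phi(z_k;a)\ge f_k-a\|g_k\|+\big(a\|s_k\|-\mu m\ln\|s_k\|\big).$$

The function $r\mapsto ar-\mu m\ln r$ is bounded below on $(0,\infty)$, so $\phi(z_k;a)$ has a lower bound $\phi_*$. For $\nu>a$, define

$$\psi_k(\nu)=\frac{\phi(z_k;\nu)-\phi_*}{\nu-a}=\|c_k\|+\frac{\phi(z_k;a)-\phi_*}{\nu-a}.$$

The second expression shows that $\psi_k(\nu)\ge\|c_k\|$ and that $\psi_k$ is nonincreasing in $\nu$. By (2.4) and $\nu_k\ge\nu_{k-1}$,

$$\|c_{k+1}\|\le\psi_{k+1}(\nu_k)\le\psi_k(\nu_{k-1})-\eta\,\frac{\operatorname{pred}_k}{\nu_k}.$$

Telescoping bounds both the series and $\|c_k\|$, and hence also $s_k=c_k-g_k$.

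It also gives $\phi(z_k;\nu_{k-1})\le\phi_*+\nu_{k-1}\psi_0(\nu_{-1})$. If $\{\nu_k\}$ is bounded, then $-\sum_i\ln s_k^{(i)}$ is therefore bounded above. Each term of this sum is bounded below, so each is bounded above. □

The next result will supply both stationarity limits.

**Lemma 4.5.** *Let $\{\theta_k\}$ be bounded and nonnegative. Suppose that, for all large $k$, we have $|\theta_{k+1}-\theta_k|\lesssim\|z_{k+1}-z_k\|$ and every trial of iteration $k$ satisfies*

$$\theta_k^2\,t\lesssim\operatorname{pred}/\nu. \tag{4.1}$$

*Then $\theta_k\to0$.*

**Proof.** For $k\ge1$ we have $s_k=\max(s_k,-g_k)$ by (2.4). Comparison with the formula for $s_{k+1}$ gives $\|s_{k+1}-s_k\|\le\|S_kd_s\|+\|g_{k+1}-g_k\|$. The slacks are bounded and $g$ is Lipschitz continuous, so (2.1) yields

$$\|z_{k+1}-z_k\|\lesssim\Delta_k. \tag{4.2}$$

Since $\theta_k$ is bounded, it follows that $|\theta_{k+1}-\theta_k|\lesssim t_k$. By convexity of the cube on $[0,\infty)$, for large $k$,

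$$\theta_k^3-\theta_{k+1}^3\le3\theta_k^2(\theta_k-\theta_{k+1})\lesssim\theta_k^2t_k\lesssim\operatorname{pred}_k/\nu_k .$$

Thus, for some $C>0$, the sequence $\theta_k^3+C\sum_{j<k}\operatorname{pred}_j/\nu_j$ is eventually nondecreasing. The series converges by Lemma 4.4, so this sequence is bounded and $\theta_k$ has a limit.

Suppose that the limit is positive. Then $\operatorname{pred}\gtrsim\nu t$ in all trials with $k$ large. Lemma 4.4 gives $\sum t_k<\infty$, and hence $\sum\Delta_k<\infty$. So $x_k$ converges by (4.2), and $\Delta_k<\Delta_{k-1}$ for infinitely many $k$. Each such iteration contains a rejected trial of radius $\Delta_k/\omega$, and these radii tend to zero. This contradicts Lemma 3.1. □

It remains to control the vertical step when the constraints are regular.

**Lemma 4.6.** *Suppose that $c_k\to0$ and that LICQ holds at every limit point of $\{(g_k,A_k)\}$. Then, in all trials with $k$ large,*

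$$\|v\|\lesssim\min(\|c_k\|,t)\lesssim\operatorname{vpred}.$$

**Proof.** Every limit point of the bounded sequence $\{J_k\}$ has the form $\bar J=(\bar A^\top\ \ {-\operatorname{diag}(\bar g)})$, where $(\bar g,\bar A)$ is a limit point of $\{(g_k,A_k)\}$. If $\bar J^\top w=0$, then $\bar Aw=0$ and $w^{(i)}=0$ whenever $\bar g^{(i)}\ne0$, so $w=0$ by LICQ. Each $J_k$ also has full row rank. By compactness there is $\sigma>0$ such that $\|J_k^\top w\|\ge\sigma\|w\|$ for all $k$ and $w$. The second inequality of the lemma now follows from Lemma 2.1; it is trivial if $c_k=0$.

If $\|c_k\|\le\sigma\gamma_0t$, the vector $-J_k^\top(J_kJ_k^\top)^{-1}c_k$ lies in $V$ by (2.2). It makes the linearized residual zero, so it maximizes vpred. The range space condition then puts $v$ in the range of $J_k^\top$. Since $\operatorname{vpred}\ge0$,

$$\sigma\|v\|\le\|J_kv\|\le\|c_k+J_kv\|+\|c_k\|\le2\|c_k\|\lesssim t .$$

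Otherwise $t<\|c_k\|/(\sigma\gamma_0)$, which is less than $1$ for large $k$. Then $t=\Delta$, and (2.1) gives $\|v\|\lesssim t\lesssim\|c_k\|$. □

**Proof of Theorem 4.3.** *Conclusions 1 and 2.* The first is part of Lemma 4.4. For the second, take

$$\theta_k=\|J_k^\top c_k\|=\|(A_kc_k,\,S_kc_k)\|.$$

The factors $A_k$, $S_k$ and $c_k$ are bounded, and are Lipschitz functions of $z_k$. Hence $\theta_k$ is bounded and $|\theta_{k+1}-\theta_k|\lesssim\|z_{k+1}-z_k\|$. As $c_k$ is bounded, $\min(\|c_k\|,t)\gtrsim\|c_k\|^2t$. Lemma 2.1 and (2.3) then give

$$\theta_k^2t\lesssim\operatorname{vpred}\lesssim\operatorname{pred}/\nu,$$

which also holds when $c_k=0$. Lemma 4.5 shows that $\theta_k\to0$.

*Cases (i) and (ii).* For $k\ge1$, the vectors $c_k$ and $s_k$ are nonnegative, and their componentwise product tends to zero. Therefore

$$c_k-g_k^+=\min(c_k,s_k)\to0. \tag{4.3}$$

Together with $A_kc_k\to0$, this gives $A_kg_k^+\to0$.

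Suppose that $\{\nu_k\}$ is bounded. By Lemma 4.4 the slacks are bounded away from zero, so $S_kc_k\to0$ implies $c_k\to0$. The components of $g_k=c_k-s_k$ are then eventually below a negative constant. The run is asymptotically feasible and LICQ holds vacuously at all limit points, so we are in case (iii). In cases (i) and (ii), the nondecreasing sequence $\{\nu_k\}$ must therefore tend to infinity.

*Case (iii).* Here $c_k\to0$ by (4.3). Consider only trials with $k$ large. By Lemma 4.6, $v$ is bounded and $\|v\|\lesssim\operatorname{vpred}$. So, for some constant $K>0$,

$$\|v\|^2\lesssim\operatorname{vpred},\qquad Q_k(d)\le Q_k(v)\le K\operatorname{vpred}. \tag{4.4}$$

By (2.3), the penalty parameter can increase only while $\nu_{k-1}<K/(1-\rho)$. Each increase is by a factor of at least $1.5$, so $\nu_k$ is eventually constant. As shown in the preceding paragraph, the slacks are then bounded away from zero and $g_k<0$ for large $k$.

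Finally, take $\theta_k=\|q_k\|$. Since $S_k^{-1}$ is bounded, this sequence is bounded and $|\theta_{k+1}-\theta_k|\lesssim\|z_{k+1}-z_k\|$. Lemma 2.2, the identity $\operatorname{hpred}=Q_k(v)-Q_k(d)$ and (4.4) give

$$\theta_k^2t\lesssim\operatorname{vpred}+\max(0,-Q_k(d)).$$

The first term is $\lesssim\operatorname{pred}/\nu$ by (2.3). So is the second: if $Q_k(d)<0$, then $-Q_k(d)\le\operatorname{pred}$ and Step 3 keeps the bounded value $\nu=\nu_{k-1}$. Thus (4.1) holds, and Lemma 4.5 gives $\nabla f_k+A_k\lambda_k=q_k\to0$. □

## 5 Final Remarks

The proof covers two points that the report [3] leaves implicit. One is the extra displacement caused by resetting the slacks in Step 5, which is included in (4.2). The other is that Assumptions 4.1 place only the iterates in $X$, and say nothing about rejected trial points.

The second point causes no difficulty because Lemma 3.1 is applied only when $x_k$ converges. The standing smoothness of $f$ and $g$ on $\mathbf R^n$ then gives (3.1), and this is its only use outside $X$. If $f$ and $g$ are instead defined only on $X$, and $X$ is assumed to contain the trial points, then (3.1) follows from the Lipschitz conditions and the rest of the proof is unchanged.

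Like the original theorem, Theorem 4.3 concerns inequality constraints and a fixed $\mu$. The analysis of the outer iteration in [3, §5], where $\mu$ tends to zero, takes this theorem as its input and is not repeated here.

## References

[1] Ya.I. Alber, A.N. Iusem, and M.V. Solodov (1998). "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space". *Mathematical Programming*, Vol. 81, pp. 23–35.

[2] A.S. Bandeira, K. Scheinberg, and L.N. Vicente (2014). "Convergence of trust-region methods based on probabilistic models". *SIAM Journal on Optimization*, Vol. 24, pp. 1238–1264.

[3] R.H. Byrd, J.C. Gilbert, and J. Nocedal (1996). "A trust region method based on interior point techniques for nonlinear programming". Rapport de recherche 2896, INRIA.

[4] R.H. Byrd, J.C. Gilbert, and J. Nocedal (2000). "A trust region method based on interior point techniques for nonlinear programming". *Mathematical Programming*, Vol. 89, pp. 149–185.

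[5] A.R. Conn, N.I.M. Gould, and Ph.L. Toint (2000). *Trust-Region Methods*. SIAM, Philadelphia.

[6] F.E. Curtis, O. Schenk, and A. Wächter (2010). "An interior-point algorithm for large-scale nonlinear optimization with inexact step computations". *SIAM Journal on Scientific Computing*, Vol. 32, pp. 3447–3475.

[7] Y. Fang, S. Na, J. Demmel, and J. Lavaei (2026). "Trust-region interior-point stochastic sequential quadratic programming for expectation constrained optimization with heavy-tailed noise". arXiv:2612.29905.

[8] B. Farkas and S.-A. Wegner (2016). "Variations on Barbălat's lemma". *American Mathematical Monthly*, Vol. 123, pp. 825–830.

[9] E.O. Omojokun (1989). "Trust region algorithms for optimization with nonlinear equality and inequality constraints". PhD dissertation, University of Colorado.

[10] Y. Pei, Y. Lin, S. Fu, Z. Li, and D. Zhu (2026). "A second-order descent interior-point algorithm for optimization with general inequality constraints". arXiv:2612.44691.

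[11] M.J.D. Powell (1975). "Convergence properties of a class of minimization algorithms". In *Nonlinear Programming 2*, O. Mangasarian, R. Meyer, and S. Robinson, eds., pp. 1–27.

[12] J. Rieussec and F. Bastin (2026). "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity". arXiv:2606.30202.

[13] G. Tao (1997). "A simple alternative to the Barbălat lemma". *IEEE Transactions on Automatic Control*, Vol. 42, p. 698.
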